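\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\bf Restoring Linear Stability in Delayed Replicator Dynamics\\ by Random Waiting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how little a long fixed delay must be altered to make the mixed ESS of the two-strategy replicator dynamics linearly stable again, when the delay distribution may be tuned to the game. Let $D$ be the relaxation rate of the undelayed dynamics, so that a fixed delay $\tau_0$ is destabilizing when $D\tau_0>\pi/2$. For large $D\tau_0$, we prove that stability can be restored by adding a random waiting time, and that the least mean of the total delay is $(2/\pi+o(1))\,\tau_0\log(D\tau_0)$. If instead the mean delay $m$ is prescribed and $Dm$ is large, the least standard deviation that allows linear stability has order exactly $m(\log Dm)^{-2/3}$. In both problems, for a fixed game and long enough delays, nearly optimal distributions stabilize only locally: other solutions oscillate forever between almost pure populations.
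\end{abstract}

\section{INTRODUCTION}

Evolutionary game theory describes how strategies spread among many interacting agents. Its static solution concept is the evolutionarily stable strategy (ESS) of \cite{smith}, and its basic dynamical model is the replicator dynamics of \cite{taylor}. With two strategies, a mixed ESS attracts every interior state, provided that payoffs are received at once.

Late payoffs change this picture. In \cite{yi}, the authors found that a fixed delay $\tau_0$ destabilizes the mixed ESS when $D\tau_0>\pi/2$, where $D$ is the rate at which the undelayed dynamics returns to the ESS. In \cite{source}, Ben-Khalifa, El-Azouzi and Hayel let the delay be random and computed the Hopf bifurcation for Dirac, uniform, Gamma and two-point distributions. In their formulas, uncertainty postpones the bifurcation, but this benefit disappears as the relative spread of the delay tends to zero.

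For general distributions, the closest sharp results concern the \emph{worst} case: every distribution with an exponential moment and mean $m<\pi/(2D)$ is stable \cite{krisztin,bc}. In \cite{and1,and2}, Anderson related stability to the relative variance of the delay and observed that concentrated distributions tend to be less stable. The effect of the moments was studied further in \cite{bbm,atay,cj}. A fixed delay combined with a Gamma delay was treated in \cite{boese}, for an equation with an additional instantaneous term, and it is known that stability can return as the mean delay grows (see the discussion in \cite{bc}).

In this work, we consider the \emph{best} case, far beyond the Hopf threshold. Suppose first that payoffs cannot arrive before a latency $\tau_0$, but can be withheld for a further random time. How much waiting is needed to make the ESS linearly stable? We show that the least mean delay is asymptotic to $\frac2\pi\tau_0\log(D\tau_0)$ as $D\tau_0\to\infty$. Suppose next that the mean delay $m$ is given. How uncertain must the delay be? We show that, for large $Dm$, a relative standard deviation of order $(\log Dm)^{-2/3}$ is necessary and is attained. Thus stable delays can be arbitrarily long and arbitrarily concentrated at the same time. We know of no earlier treatment of either extremal problem.

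Our tools come from several areas. The lower bounds start from a Poisson integral of the kind used for sensitivity tradeoffs in control \cite{fl}, and one of them uses a band-limited minorant in the manner of Beurling and Selberg \cite{vaaler}. Variance bounds were derived from zero-free regions, in a different setting, in \cite{ms}. One construction proves positivity by the saddle point method, as is done for coefficients of large powers in \cite{deangelis}. The other uses the photon number distribution of a squeezed state, whose small variance is familiar in quantum optics \cite{bs}.

Section \ref{games} fixes the game, and Section \ref{dyn} introduces the delayed dynamics and the integral formula behind the lower bounds. Section \ref{main} states the results. Section \ref{comp} compares them with standard distributions, and Section \ref{conc} concludes. The propositions are proved in the Appendix.

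\section{Evolutionary Games}\label{games}

Agents meet in random pairs, and an agent using strategy $i\in\{1,2\}$ against strategy $j$ earns $a_{ij}$. Put $\delta_1=a_{12}-a_{22}$, $\delta_2=a_{21}-a_{11}$ and $\delta=\delta_1+\delta_2$. Throughout, we assume that $\delta_1,\delta_2>0$, so that $s^*=\delta_1/\delta$ is a mixed ESS. When a share $s$ of the population uses strategy $1$, its payoff advantage is $\delta(s^*-s)$. The replicator dynamics is therefore $\dot s=\delta s(1-s)(s^*-s)$, and its relaxation rate at the ESS is
\[
D=\delta s^*(1-s^*).
\]

\section{Replicator Dynamics with Distributed Delays}\label{dyn}

Let the delay $\tau\ge0$ have distribution $\mu$, finite mean $m$ and standard deviation $\sigma$. The model of \cite{source} is
\begin{equation}\label{rep}
\dot s(t)=\delta s(t)(1-s(t))\Big(s^*-\int s(t-\tau)\,d\mu(\tau)\Big),\qquad t\ge0,
\end{equation}
with a continuous history $s:(-\infty,0]\to(0,1)$. Linearization at $s^*$ gives the characteristic function
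\[
\chi(\lambda)=\lambda+D\hat\mu(\lambda),\qquad \hat\mu(\lambda)=\E e^{-\lambda\tau}.
\]
We say that the ESS is linearly stable, or that $\mu$ is \emph{stable}, if $\chi$ has no zero in $\re\lambda\ge0$. The distributions that we construct have an exponential moment. For these, stability is equivalent to exponential stability of the linearized equation \cite[Theorem 2.4]{bc}. Stability is unchanged when $\tau$ is multiplied and $D$ is divided by the same number, so we may choose the unit of time freely.

\begin{lem}\label{poisson}
Let $\mu$ be stable. Put $b=\sqrt{1+2Dm}$, $m_1=m+(b-1)/D$, and
\[
Q(\lambda)=\log\frac{D+b\lambda}{\chi(\lambda)}\quad(\re\lambda\ge0,\ Q(0)=0),\qquad U(\omega)=\re Q(i\omega).
\]
Then $U\ge0$ and, for $x>0$,
\begin{equation}\label{pois}
m_1=\frac1\pi\int_\R\frac{U(\omega)}{\omega^2}\,d\omega,\qquad
K(x):=m_1x-Q(x)=\frac{x^3}\pi\int_\R\frac{U(\omega)\,d\omega}{\omega^2(x^2+\omega^2)}.
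\end{equation}
\end{lem}
\begin{proof}
We have
\[
|\chi(i\omega)|^2=\omega^2+D^2|\hat\mu(i\omega)|^2-2D\omega\,\E\sin\omega\tau\le D^2+b^2\omega^2,
\]
so $U\ge0$. The function $Q$ is analytic in the open half-plane, continuous in the closed one, real on the real axis, and equal to $\log b+O(1/|\lambda|)$ at infinity. Hence $\re Q$ is the Poisson integral of $U$, and $Q(x)/x=\pi^{-1}\int U(\omega)(x^2+\omega^2)^{-1}d\omega$. Letting $x\downarrow0$ gives the first identity by monotone convergence, because $Q'(0+)=m_1$. The second follows by subtraction.
\end{proof}

The definitions of $Q$ and $K$ also give
\begin{equation}\label{muK}
\hat\mu(x)=(1+bx/D)\,e^{K(x)-m_1x}-x/D.
\end{equation}

\section{Stability beyond the Hopf Threshold}\label{main}

In this section the distributions may depend on $D$. We ask for stability at the given parameters only. A stable distribution need not remain stable when all its delays are shortened by a common factor.

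\subsection{Delays with a Fixed Latency}

A distribution on $[\tau_0,\infty)$ describes the latency $\tau_0$ followed by a random waiting time. Let $m_*(\tau_0)$ be the infimum of the means of the stable distributions on $[\tau_0,\infty)$.

\begin{prop}\label{latency}
\begin{itemize}
\item[(i)] There is an absolute constant $C_0$ such that, for all $D,\tau_0>0$, every stable distribution on $[\tau_0,\infty)$ satisfies
\[
m\ge\tau_0\Big(\frac2\pi\log(D\tau_0)-C_0\Big).
\]
\item[(ii)] For every $\gamma>2/\pi$ and every sufficiently large $D\tau_0$, there is a stable distribution on $[\tau_0,\infty)$, with an exponentially decaying density, such that $m\le\gamma\tau_0\log(D\tau_0)$.
\end{itemize}
Consequently,
\[
\lim_{D\tau_0\to\infty}\frac{m_*(\tau_0)}{\tau_0\log(D\tau_0)}=\frac2\pi .
\]
\end{prop}
\begin{proof}
Parts (i) and (ii) are proved in Appendices A and B.
\end{proof}

An instability caused by late payoffs can thus be removed by making every payoff later still. The distribution in (ii) has an explicit Laplace transform. It is built from $\lambda+\frac\pi2e^{-\lambda}$, the characteristic function of a fixed delay at its Hopf bifurcation.

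\subsection{Delays with a Fixed Mean}

Let $\sigma_*(m)$ be the infimum of the standard deviations of the stable distributions on $[0,\infty)$ with mean $m$.

\begin{prop}\label{spread}
For all sufficiently large $Dm$,
\[
\frac{m}{9\,(\log Dm)^{2/3}}\le\sigma_*(m)\le\frac{2m}{(\log Dm)^{2/3}} .
\]
\end{prop}
\begin{proof}
The proof is in Appendix C.
\end{proof}

The upper bound rests on a simple family of stable delays. Let $G(z)=\sum a_nz^n$ be analytic and zero-free on the closed unit disc, with $a_0=1$ and all $a_n\ge0$. Let $J$ take the value $n$ with probability $a_n/G(1)$. Let $E_1,E_2,\dots$ be exponential with rate $A>0$, independent of each other and of $J$. Put
\begin{equation}\label{family}
\tau=J+\sum_{1\le i<J}E_i,\qquad D=A\,G(1).
\end{equation}
With $z=Ae^{-\lambda}/(\lambda+A)$, we have $\E[e^{-\lambda\tau}\mid J=n]=(\lambda+A)z^n/A$ for $n\ge1$. Therefore
\[
\chi(\lambda)=\lambda+A+(\lambda+A)(G(z)-1)=(\lambda+A)\,G(z).
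\]
Since $|z|\le1$ when $\re\lambda\ge0$, the delay (\ref{family}) is stable.

\subsection{Coexistence with Large Oscillations}

We now return to the nonlinear equation. Nearly optimal distributions, however they are constructed, fail to make the ESS globally attracting.

\begin{prop}\label{osc}
Fix the game and $0<\varepsilon\le\min(s^*,1-s^*)/10$. Let $\mu_j$ be stable distributions with means $m_j\to\infty$ and standard deviations $\sigma_j$. Assume that either
\begin{itemize}
\item[(a)] $\mu_j$ is supported in $[\tau_j,\infty)$, where $\tau_j\to\infty$ and $m_j\sim\frac2\pi\tau_j\log(D\tau_j)$, or
\item[(b)] $\sigma_j/m_j\to0$.
\end{itemize}
Then, for all large $j$, every solution of (\ref{rep}) with $\mu=\mu_j$ whose history lies in $[1-\varepsilon,1)$ satisfies
\[
\liminf_{t\to\infty}s(t)\le\varepsilon,\qquad\limsup_{t\to\infty}s(t)\ge1-\varepsilon .
\]
\end{prop}
\begin{proof}
The proof is in Appendix D.
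\end{proof}

\section{Comparison with Standard Distributions}\label{comp}

By the formulas of \cite{source}, the critical mean delay $m_{cr}$ of the Gamma distribution with shape $k\ge2$, and that of a delay which is a positive constant with probability $p>1/2$ and zero otherwise, are given respectively by
\[
Dm_{cr}=\frac{k\sin(\pi/2k)}{\cos^{k+1}(\pi/2k)},\qquad
Dm_{cr}=\frac{p\arccos(1-1/p)}{\sqrt{2p-1}} .
\]
The corresponding ratios $\sigma/m$ are $k^{-1/2}$ and $\sqrt{(1-p)/p}$. In both families $Dm_{cr}\to\pi/2$ as $\sigma/m\to0$.

For contrast, take $G(z)=e^{Az}$ in (\ref{family}), so that $J$ is Poisson. With $A=100$ we obtain a stable delay with $\sigma/m\approx0.1$ and $Dm>10^{47}$. A Gamma delay with the same relative spread loses stability at $Dm\approx1.6$. As $A\to\infty$, the Poisson choice gives $\sigma/m\sim(\log Dm)^{-1/2}$. Proposition \ref{spread} shows that the exponent can be raised to $2/3$ and no further.

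\section{CONCLUSIONS}\label{conc}

We measured how much a long fixed delay must be altered to restore the linear stability of a mixed ESS. For a given long latency, we found the least mean delay with its sharp constant $2/\pi$. For a given large mean, we found the least standard deviation up to a constant factor. These two results depend only on the characteristic function, so they also apply to the logistic equation with distributed delay. For the replicator dynamics, we showed that nearly optimal distributions leave large oscillations in place. We have not determined the best constant in Proposition \ref{spread}, nor the least mean or spread that makes the ESS globally attracting.

\section*{APPENDIX}

Throughout the Appendix, $\kappa=\pi/2$.

\subsection*{A. Proof of Proposition \ref{latency}(i)}

Take $\tau_0=1$. We replace $1/\omega^2$ in (\ref{pois}) by a minorant that only sees delays up to $2$.

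\emph{The minorant.} Let $Y_1,Y_2$ be independent with density $\frac\kappa2|\sin\kappa t|$ on $[-1,1]$, and put $\phi(\omega)=\E\cos\omega Y_1$. The variable $Z=|Y_1-Y_2|$ has a Lipschitz density $f$ on $[0,2]$, and $\E\cos\omega Z=\phi(\omega)^2=O(\omega^{-2})$. Define
\[
\varphi(t)=\E(Z-t)_+-\beta f(t),\qquad\beta=\frac{2-\kappa}{\kappa^3}>0 .
\]
The cosine transform of $\varphi$ is the integrable function
\[
M(\omega)=\int_0^2\varphi(t)\cos\omega t\,dt=\frac1{\omega^2}-W(\omega),\qquad
W(\omega)=\phi(\omega)^2\Big(\frac1{\omega^2}+\beta\Big)\ge0 .
\]
We have $f(0)=\kappa^2/2$. Since $\Pr(Y_1>t)=\frac12\cos\kappa t$ on $[0,1]$, we also have
\[
\E Z=2\int_{-1}^1\Pr(Y_1>t)\Pr(Y_1\le t)\,dt=\frac2\kappa-\frac12 .
\]
It follows that $\varphi(0)=1/\kappa=2/\pi$. For $0\le r\le1$,
\[
f(2-r)=\frac{\kappa^2}2\int_0^r\cos\kappa u\,\cos\kappa(r-u)\,du=\frac{d}{dr}\Big(\frac{\kappa r\sin\kappa r}4\Big).
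\]
Two integrations give $\E(Z-2+r)_+=(\sin\kappa r-\kappa r\cos\kappa r)/(4\kappa)$, and a third gives
\begin{equation}\label{tail}
\int_{2-r}^2\varphi(t)\,dt=\frac{1-\cos\kappa r-r\sin\kappa r}{2\kappa^2}
=\frac{\sin\kappa r}{2\kappa^2}\Big(\tan\frac{\pi r}4-r\Big)\le0,
\end{equation}
by convexity of the tangent.

\emph{The estimate.} The function $Q-\log b$ is bounded and $O(1/|\lambda|)$, so it belongs to the Hardy space $H^2$ of the right half-plane. It is thus the Laplace transform of a real $q\in L^2(0,\infty)$. For large real $\lambda$,
\[
Q(\lambda)-\log b=\log\Big(1+\frac D{b\lambda}\Big)+\sum_{n\ge1}\frac{(-1)^n}n\Big(\frac{D\hat\mu(\lambda)}\lambda\Big)^n .
\]
Here $\hat\mu(\lambda)/\lambda$ is the transform of the distribution function $F$ of $\tau$, and the $n$-fold convolution of $F$ vanishes on $[0,n)$. By uniqueness of Laplace transforms,
\[
q(t)=\frac{1-e^{-Dt/b}}t-DF(t)\qquad\text{for almost every }t\in(0,2).
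\]
Fourier inversion and Parseval's identity now give
\[
\frac1\pi\int_\R MU\,d\omega=\varphi(0)\log b+\int_0^2\varphi(t)\frac{1-e^{-Dt/b}}t\,dt-D\int_1^2\varphi F\,dt .
\]
By (\ref{tail}), $\int_1^2\varphi F\,dt=\int_{[1,2]}\big(\int_u^2\varphi\big)\,d\mu(u)\le0$. Since $\varphi$ is Lipschitz, replacing $\varphi(t)$ by $\varphi(0)$ in the middle term changes it by at most an absolute constant $C_1$. Moreover, $1-e^{-u}\ge u/(1+u)$ gives $\int_0^2t^{-1}(1-e^{-Dt/b})\,dt\ge\log(D/b)$. Using (\ref{pois}), we obtain
\begin{equation}\label{key}
m_1\ge\frac2\pi\log D-C_1+\frac1\pi\int_\R WU\,d\omega .
\end{equation}
If $m\ge\frac2\pi\log D$, there is nothing to prove. Otherwise $m\le D/2$, so $m_1\le m+\sqrt{2m/D}\le m+1$. Since $WU\ge0$, the claim holds with $C_0=C_1+1$. \qed

\subsection*{B. Proof of Proposition \ref{latency}(ii)}

Again $\tau_0=1$. We will write down a zero-free function $\chi$ and prove that $\chi(\lambda)-\lambda$ is the Laplace transform of a nonnegative function on $[1,\infty)$. The building block is
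\[
B(\lambda)=\frac{\kappa-\lambda e^{-\lambda}}{\lambda+\kappa e^{-\lambda}},\qquad B(0)=1,\quad B'(0)=1-\frac4\pi .
\]

\begin{lem}\label{ridge}
The function $B$ is analytic and bounded in a half-plane $\re\lambda>-\eta_0$ with $\eta_0>0$. For $x\ge0$ and $y\in\R$, we have $0<B(x)\le1$ and $|B(x+iy)|\le B(x)$.
\end{lem}
\begin{proof}
A zero $x+iy$ of the denominator with $x\ge0$ satisfies $|y|\le\kappa$ and $x=-\kappa e^{-x}\cos y\le0$. Hence it is $\pm i\kappa$. These zeros are simple, and the numerator vanishes there too. In $\re\lambda\ge-1$, the denominator has finitely many zeros and $B$ is bounded for large $|\lambda|$. This gives the first claim. Clearly $B(x)>0$ for $x\ge0$. On the imaginary axis $|B|=1$, so $|B|\le1$ to its right.

Let $x>0$. Direct computation gives
\[
R(y):=\frac{1-|B(x+iy)|^2}{1+|B(x+iy)|^2}
=\frac{(x^2+y^2-\kappa^2)\sinh x+2\kappa x\cos y}{(x^2+y^2+\kappa^2)\cosh x-2\kappa y\sin y},
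\]
where the last denominator is positive. We must show that $R(y)\ge R(0)$. The product of $R(y)-R(0)$ with that denominator is $2\kappa x\,h_x(y)$, where
\[
h_x(y)=\ell_xy^2-1+\cos y+r_x\,y\sin y,
\]
\[
\ell_x=\frac{\kappa x^{-1}\sinh x-1}{x^2+\kappa^2},\qquad
r_x=\frac{(x^2-\kappa^2)x^{-1}\sinh x+2\kappa}{(x^2+\kappa^2)\cosh x}.
\]
The limits at $x=0$ are $\ell_0=(\kappa-1)/\kappa^2=0.2313\ldots$ and $r_0=(2-\kappa)/\kappa=0.2732\ldots$ Since $|y\sin y|\le y^2$, it suffices to prove that $h_0\ge0$ and $|r_x-r_0|\le\ell_x-\ell_0$.

The even function $h_0$ satisfies $h_0(\kappa)=h_0'(\kappa)=0$. With $u=y^2$, write
\[
H(u)=\frac{h_0(y)}{y^2}=\ell_0+\sum_{j\ge0}\frac{(2j+2)r_0-1}{(2j+2)!}(-u)^j .
\]
The series for $H''(u)$ alternates and starts with the positive term $j=2$. The ratio of the moduli of consecutive terms is
\[
\frac{j+1}{j-1}\cdot\frac{(2j+4)r_0-1}{(2j+2)r_0-1}\cdot\frac u{(2j+3)(2j+4)}\le\frac{6u}{56}.
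\]
So $H$ is convex on $[0,9]$. Its double zero at $\kappa^2$ gives $h_0\ge0$ on $[0,3]$. For $y\ge3$ we have $\sin y\le y/4$, and hence
\[
h_0'(y)=2\ell_0y+r_0y\cos y-(1-r_0)\sin y\ge\Big(2\ell_0-r_0-\frac{1-r_0}4\Big)y>0 .
\]
Thus $h_0\ge0$ everywhere.

For the second inequality, we have
\[
(x^2+\kappa^2)(\ell_x-\ell_0)=\kappa\Big(\frac{\sinh x}x-1\Big)-\ell_0x^2\ge0.03x^2+0.013x^4,
\]
and
\[
(x^2+\kappa^2)(r_x-r_0)\cosh x=\sum_{j\ge1}\frac{n_jx^{2j}}{(2j-2)!},\qquad
n_j=\frac1{2j-1}\Big(1-\frac{r_0\kappa^2}{2j}-\frac{\kappa^2}{2j(2j+1)}\Big)-r_0 .
\]
Here $|n_1|<0.022$, $|n_2|<0.038$, $|n_3|<0.11$, and $|n_j|<r_0$ for $j\ge4$. In each case $|n_j|\le0.03+0.013(2j-2)(2j-3)$. The last series is therefore dominated term by term by the series of $(0.03x^2+0.013x^4)\cosh x$, which finishes the proof.
\end{proof}

For $0<\epsilon<1/2$, put
\[
S(\lambda)=\frac{e^{-\lambda}B((1+\epsilon)\lambda)}{(1+\epsilon\lambda)^4},\qquad
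\psi(\lambda)=\frac{2S(\lambda)}{1+S(\lambda)} .
\]
Then $\psi(0)=1$, and $-\psi'(0)=-S'(0)/2\to2/\pi$ as $\epsilon\to0$. Fix $\epsilon$ such that $-\psi'(0)<\gamma$. Below, $c$ and $C$ denote positive constants that depend only on $\epsilon$ and may change from line to line.

\begin{lem}\label{psi}
There is $\eta\in(0,1/2)$ such that $\psi$ is analytic and $O(|e^{-\lambda}|(1+|\lambda|)^{-4})$ in $\re\lambda\ge-2\eta$. Moreover, for $x\ge-2\eta$, $y\in\R$ and $X=x+1/\epsilon$,
\begin{gather}
|\psi(x+iy)|\le C\psi(x)(1+y^2/X^2)^{-2},\label{p1}\\
\psi(x)-\re\psi(x+iy)\ge c\,\psi(x)\min(1,y^2/X^2),\label{p2}\\
\psi(x)>0,\quad c\le-\frac{\psi'(x)}{\psi(x)}\le C,\quad c\le\frac{\psi''(x)}{\psi(x)}\le C,\quad|\psi'''(x+iy)|\le C\psi(x).\label{p3}
\end{gather}
\end{lem}
\begin{proof}
For $x\ge0$, Lemma \ref{ridge} gives $0<S(x)\le1$ and $|S(x+iy)|\le\rho S(x)$, where $\rho=(1+y^2/X^2)^{-2}$. In particular, $S\ne-1$ in the closed right half-plane. Since $S$ tends to zero at infinity in a slightly larger half-plane, $|1+S|$ is bounded below in such a half-plane. This gives analyticity, the decay bound and (\ref{p1}), also for small negative $x$.

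If $|z|\le1$ and $z\ne-1$, then $\re\frac{2z}{1+z}=1-\frac{1-|z|^2}{|1+z|^2}\le\frac{2|z|}{1+|z|}$. Hence, for $x\ge0$,
\[
\psi(x)-\re\psi(x+iy)\ge\psi(x)\frac{1-\rho}{1+\rho S(x)}\ge\psi(x)\frac{1-\rho}2,
\]
which gives (\ref{p2}). In particular $\psi''(0)>0$, so $\re\psi''$ has a positive lower bound near the origin. Taylor's formula extends (\ref{p2}) to small negative $x$ and $|y|\le y_0$, for some $y_0>0$. Uniform continuity extends it to small negative $x$ and $|y|\ge y_0$.

Letting $y\to0$ in (\ref{p2}) shows that $\psi''(x)>0$. As $x\to\infty$, $\psi(\lambda)$ is asymptotic to a positive multiple of $e^{-\lambda}\lambda^{-5}$, uniformly for $|y|\le1$. So $-\psi'(x)/\psi(x)$ and $\psi''(x)/\psi(x)$ tend to $1$. Convexity gives $\psi'(x)<0$ throughout, and compactness gives the bounds on the two ratios. After decreasing $\eta$, the bound on $\psi'''$ follows from these bounds, (\ref{p1}) and Cauchy's estimate on discs of radius $\eta$.
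\end{proof}

\emph{The construction.} For a large parameter $A$, define
\begin{equation}\label{chi}
N(\lambda)=\lambda^2+\eta\lambda+\eta^2e^{-\lambda},\qquad
\chi(\lambda)=\frac{N(\lambda)}{\lambda+\eta}\,e^{A\psi(\lambda)},\qquad D=\chi(0)=\eta e^A .
\end{equation}
For $\re\lambda\ge0$ and $\lambda\ne0$,
\[
\re\frac{N(\lambda)}\lambda=\re\Big(\lambda+\eta+\frac{\eta^2}\lambda-\eta^2\frac{1-e^{-\lambda}}\lambda\Big)\ge\eta-\eta^2>0 .
\]
So $\chi$ has no zero in the closed right half-plane. Also $N(x)\ge c$ for real $x\ge-2\eta$; for $x\le0$ this follows from $N(x)\ge x^2+\eta x+\eta^2$.

Let $g$ be the inverse Laplace transform of $e^{A\psi}-1$. By the decay bound in Lemma \ref{psi}, $g$ is a real $C^2$ function that vanishes for $t\le1$, and $g,g',g''$ are $O(e^{-2\eta t})$ for fixed $A$. Then $\chi(\lambda)-\lambda$ is the transform of
\[
P=g'+p_0+p_0*g,\qquad p_0(t)=\eta^2e^{-\eta(t-1)}\mathbf 1_{t\ge1}.
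\]
We prove that $P\ge0$ for all large $A$, in three ranges of time.

\emph{Short times.} Write $f_1\preceq f_2$ if the inverse transform of $f_1$ is bounded in modulus by that of $f_2$. This relation is preserved by sums, products and division by $\lambda$. Put
\[
w(\lambda)=\frac{2\kappa\,e^{-\lambda}}{(1+\epsilon)\lambda(1+\epsilon\lambda)^4},
\]
and let $v_n$ be the inverse transform of $\lambda w^n$, for $n\ge1$. Each $v_n$ is nonnegative and vanishes for $t\le n$. The function $v_2$ is a multiple of a shifted Gamma distribution function, so it is positive and increasing for $t>2$.

From the identity
\[
B(\lambda)=\frac\kappa\lambda-e^{-\lambda}\frac{\lambda^2+\kappa^2}{\lambda(\lambda+\kappa e^{-\lambda})}
\]
and the expansion $\psi=2S-2S^2+O(|S|^3)$, we get
\[
\psi=w-\tfrac12w^2+O\big(|e^{-(2+\epsilon)\lambda}\lambda^{-4}|\big),\qquad\re\lambda\ge1 .
\]
So the inverse transform of $\lambda(\psi-w)$ equals $-v_2/2$ for $t\le2+\epsilon$. It is bounded for all $t$, because $\lambda(\psi-w)$ is analytic and $O((1+|\lambda|)^{-3})$ in the closed right half-plane. Hence there is $C_2>0$ with
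\[
\lambda(\psi-w)\preceq C_2\lambda w^2,\qquad\text{and therefore}\qquad\psi-w\preceq C_2w^2 .
\]
The binomial theorem gives $\lambda(\psi^n-w^n)\preceq\sum_{j=1}^n\binom njC_2^j\lambda w^{n+j}$. Insert this in the series of $\lambda(e^{A\psi}-1)$, whose inverse transform is a finite sum on each bounded interval. Collecting the coefficient of $v_n$, we find
\[
g'(t)\ge\sum_{1\le n\le t}v_n(t)\Big[\frac{A^n}{n!}-\sum_{1\le j\le n/2}\frac{A^{n-j}}{(n-j)!}\binom{n-j}jC_2^j\Big]
\ge\sum_{1\le n\le t}v_n(t)\frac{A^n}{n!}\big(2-e^{C_2n^2/A}\big).
\]
Thus $g'$, $g$ and $P$ are nonnegative for $t\le t_0:=\sqrt{A(\log2)/C_2}$.

\emph{Intermediate times.} Put $t_1=-A\psi'(-2\eta)$. For large $A$ we have $1<t_0<t_1$. For $t>1$,
\[
V(t):=g''(t)+\eta g'(t)+\eta^2g(t-1)=P'(t)+\eta P(t).
\]
For every $x\ge-2\eta$, we have the absolutely convergent representation
\begin{equation}\label{inv}
V(t)=\frac{e^{xt}}{2\pi}\int_\R N(x+iy)\big(e^{A\psi(x+iy)}-1\big)e^{iyt}\,dy .
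\end{equation}
Given $t\in[t_0,t_1]$, choose $x\ge-2\eta$ with $-A\psi'(x)=t$, and set $L=A\psi(x)$. By (\ref{p3}), $L\ge ct\ge c\sqrt A$. Since also $L\le CAe^{-x}$, we get $1\le X\le C\log L$. The estimates below are uniform in $t\in[t_0,t_1]$ as $A\to\infty$.

For $|y|\le L^{-2/5}$, (\ref{p3}) and the lower bound on $N(x)$ give
\[
A\psi(x+iy)+iyt=L-\tfrac12A\psi''(x)y^2+O(L^{-1/5}),\qquad N(x+iy)=N(x)(1+o(1)).
\]
In this range $|e^{A\psi}|\ge e^{L/2}$, so the term $-1$ in (\ref{inv}) only contributes a factor $1+o(1)$. Since $A\psi''(x)$ is comparable to $L$, this part of the integral equals
\[
(1+o(1))\,N(x)e^L\sqrt{\frac{2\pi}{A\psi''(x)}},
\]
and its real part is at least $ce^LL^{-1/2}$.

For $|y|>L^{-2/5}$, use $|e^z-1|\le|z|\max(1,e^{\re z})$ and $|N(x+iy)|\le C(X^2+y^2)$. By (\ref{p1}) and (\ref{p2}), this part of the integral has modulus at most
\[
CLX^3\exp\big(L-cL^{1/5}/X^2\big)=o(e^LL^{-1/2}).
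\]
Hence $V>0$ on $[t_0,t_1]$. So $e^{\eta t}P(t)$ increases on this interval, and $P\ge0$ up to $t_1$.

\emph{Long times.} We have $P(1)=\eta^2$, $N(-\eta)=\eta^2e^\eta$, and $\int_1^\infty e^{\eta u}V(u)\,du=N(-\eta)(e^{A\psi(-\eta)}-1)$. Therefore
\begin{equation}\label{long}
e^{\eta t}P(t)=\eta^2e^{\eta}e^{A\psi(-\eta)}-\int_t^\infty e^{\eta u}V(u)\,du .
\end{equation}
Taking $x=-2\eta$ in (\ref{inv}) and using (\ref{p1}) and (\ref{p2}) as above gives $|V(u)|\le CAe^{A\psi(-2\eta)-2\eta u}$. For $t\ge t_1$, the integral in (\ref{long}) thus has modulus at most
\[
CA\exp\big(A[\psi(-2\eta)+\eta\psi'(-2\eta)]\big).
\]
By strict convexity, the bracket is smaller than $\psi(-\eta)$. So $P>0$ on $[t_1,\infty)$ for large $A$. Equation (\ref{long}) also shows that $P(t)=O(e^{-\eta t})$.

\emph{Conclusion.} Since $\int P=\chi(0)=D$, the function $P/D$ is a probability density on $[1,\infty)$. Its characteristic function is (\ref{chi}), so it is stable. Its mean is
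\[
m=\frac{1-\chi'(0)}D=-A\psi'(0)+O(1)=-\psi'(0)\log D+O(1),
\]
which is at most $\gamma\log D$ for large $A$. Every large $D$ has the form $\eta e^A$. \qed

\subsection*{C. Proof of Proposition \ref{spread}}

\emph{Lower bound.} Take $m=1$, and let $\mu$ be stable with $\sigma<\infty$. The error terms below are uniform in $\mu$ as $D\to\infty$. We use Lemma \ref{poisson}, where now $b=\sqrt{1+2D}$. Put $\Lambda=\log(D+b)\sim\log D$.

Since $\chi(x)\ge x$, we have $Q(x)\le\Lambda$ for $x\ge1$. As $m_1\ge1$, this gives $K(3\Lambda/2)\ge\Lambda/2$. By (\ref{pois}), $K$ is increasing and $K(x)/x^3$ is nonincreasing. Hence
\[
K(x)\ge\frac{4x^3}{27\Lambda^2}\qquad\text{for }0<x\le3\Lambda/2 .
\]
Since $K(0)=0$ and $4/27>1/8$, there is $x_0\le\Lambda^{2/3}$ with $K(x_0)=1/8$. The monotonicity of $K(x)/x^3$ gives $K(2x_0)\le1$.

For $x\le2x_0$, both $bx/D$ and $xe^x/D$ tend to zero. So (\ref{muK}) gives $\E e^{x(1-\tau)}=e^{K(x)}+o(1)$. The centered variable $T=x_0(1-\tau)$ therefore satisfies
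\[
\E e^T=e^{1/8}+o(1),\qquad\E e^{2T}\le e+o(1).
\]
By Jensen's inequality for $u\log u$ and the Cauchy--Schwarz inequality,
\[
\tfrac18e^{1/8}+o(1)\le\E[Te^T]=\operatorname{Cov}(T,e^T)\le x_0\sigma\sqrt{e-e^{1/4}+o(1)} .
\]
Thus $\sigma\Lambda^{2/3}\ge(1+o(1))/\big(8\sqrt{e^{3/4}-1}\big)$. The lower bound follows because $8\sqrt{e^{3/4}-1}<8.5$.

\emph{Upper bound.} Let $A>1$ and $r=1-A^{-1/3}$. Mehler's formula for the Hermite polynomials $H_n$ states that, for $|z|<1/r$,
\[
G(z):=\frac1{\sqrt{1-r^2z^2}}\exp\Big(\frac{2Arz}{1+rz}\Big)=\sum_{n\ge0}\frac{H_n(\sqrt A)^2}{2^nn!}\,r^nz^n .
\]
This function is zero-free, has nonnegative coefficients, and satisfies $G(0)=1$. So (\ref{family}) defines a stable delay, and this delay has an exponential moment. Differentiating $\log G(e^u)$ at $u=0$ gives, as $A\to\infty$,
\[
\E J=\frac{2Ar}{(1+r)^2}+\frac{r^2}{1-r^2}\sim\frac A2,\qquad
\operatorname{Var}J=\frac{2Ar(1-r)}{(1+r)^3}+\frac{2r^2}{(1-r^2)^2}\sim\frac34A^{2/3}.
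\]
Moreover, $\E(\tau-J)^2\le\E J^2/A^2=O(1)$. Hence $m\sim A/2$ and $\sigma\sim\frac{\sqrt3}2A^{1/3}$. Since $\log(Dm)\sim\log G(1)\sim A$, we obtain
\[
\sigma/m\sim\sqrt3\,(\log Dm)^{-2/3}.
\]
The product $Dm$ is continuous in $A$ and tends to infinity, so it takes every large value. A change of time unit completes the proof. \qed

\subsection*{D. Proof of Proposition \ref{osc}}

\emph{Concentration.} We first show that $\tau/m_j\to1$ in probability under $\mu_j$. In case (b), this is Chebyshev's inequality.

In case (a), use $\tau_j$ as the unit of time and drop the index. Then $D\to\infty$, $m\sim\frac2\pi\log D$, $b/D\to0$ and $m_1=m+o(1)$. By (\ref{key}), $\int WU=o(m)$. For $|\omega|\le1$ we have $\phi(\omega)\ge\cos1>1/2$, so $W(\omega)\ge1/(4\omega^2)$. Hence $\int_{-1}^1U(\omega)\omega^{-2}d\omega=o(m)$. Splitting the second integral in (\ref{pois}) at $|\omega|=1$ gives
\[
0\le K(x)\le x\,o(m)+x^3m_1 .
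\]
So $K(u/m)\to0$ for every fixed $u>0$, and (\ref{muK}) gives $\hat\mu(u/m)\to e^{-u}$. The continuity theorem for Laplace transforms proves the claim.

\emph{Oscillation.} Put $\rho=\min(s^*,1-s^*)/5$ and $Y=\log\frac{1-\varepsilon}\varepsilon$. Now use $m_j$ as the unit of time, so that $\delta\to\infty$. For large $j$,
\[
\Pr(|\tau-1|>\rho)\le\rho/2,\qquad2\rho^2\delta\ge Y .
\]
The variable $y=\log\frac s{1-s}$ satisfies
\[
\dot y(t)=\delta\big(s^*-\E s(t-\tau)\big)\le\delta s^* .
\]
If $y\ge Y$ on $[t-1-\rho,\,t-1+\rho]$, then $\E s(t-\tau)\ge(1-\rho/2)(1-\varepsilon)\ge1-\rho$. In that case,
\begin{equation}\label{fall}
\dot y(t)\le-\delta v,\qquad v=1-s^*-\rho\ge4\rho .
\end{equation}

Suppose that $y\ge Y$ on an interval of length $1+\rho$ ending at a time $t'\ge0$. By the assumption on the history, this holds with $t'=0$. By (\ref{fall}), there is a first time $t''\ge t'$ with $y(t'')=Y$. Since $y\ge Y$ on $[t''-1-\rho,\,t'']$, inequality (\ref{fall}) holds throughout $[t'',\,t''+1-\rho]$. As $\delta v\rho\ge2Y$, we get $y\le-Y$ on $[t''+\rho,\,t''+1-\rho]$, and
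\[
y(t''+1-\rho)\le-Y-\delta v(1-2\rho).
\]
Since $\dot y\le\delta s^*$, the inequality $y\le-Y$ persists for a further time $v(1-2\rho)/s^*$. It therefore holds on an interval of length at least
\[
\frac{(1-2\rho)(1-\rho)}{s^*}\ge\frac{1-3\rho}{1-5\rho}\ge1+\rho .
\]
Exchanging the two strategies replaces $y$ by $-y$ and $s^*$ by $1-s^*$. The same argument then gives a later interval of length $1+\rho$ on which $y\ge Y$. By induction, both $s\le\varepsilon$ and $s\ge1-\varepsilon$ occur at arbitrarily large times. \qed

\end{document}
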